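\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{Empirical risk minimization over càdlàg functions with bounded sectional variation norm adapts to the intrinsic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{BvdL} showed that empirical risk minimization over càdlàg functions on $[0,1]^d$ with sectional variation norm at most $a_n$ converges at the rate $a_n n^{-1/3}(\log n)^{2(d-1)/3}$. We show that the ambient dimension $d$ can be replaced by the intrinsic dimension of the covariates, and we find the exact exponent. If the covariates lie in a semialgebraic or subanalytic set of dimension $k$, with any distribution, the same estimator converges at the rate $a_n n^{-1/3}(\log n)^{(2k-1)/6}$ for $k\ge2$, and at the rate $a_n n^{-1/3}$ for $k=1$. It needs no knowledge of the set or of $k$. These rates are minimax optimal for every design that has a density on such a set. For affine subspaces, the constant is polynomial in $d$.

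The main step is geometric: a subanalytic set of positive codimension is a finite union of antichains for coordinatewise orders. It follows that, on a $k$-dimensional subanalytic set, a function with bounded sectional variation norm is piecewise a sum of $k$-variate such functions. Smoothness of the set is not enough: on some $C^\infty$ curves, no estimator can lower the exponent of the ambient dimension.
\end{abstract}

\section{Introduction}

\paragraph{Empirical risk minimization setting.}
We observe independent copies $O_1,\dots,O_n$ of $O=(X,Y)\sim P_0$, where $X\in[0,1]^d$ and $Y\in\mathcal Y$. We write $P_n$ for the empirical measure, and we call the law of $X$ the design. A loss $L$ assigns to each function $\theta$ in a parameter set $\Theta$ an integrable function $L(\theta)$ of $O$. The target $\theta_0$ minimizes $P_0L(\theta)$ over $\Theta$.

\paragraph{Statistical model, sieve, and estimator.}
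For $s\subseteq[d]=\{1,\dots,d\}$, let $x_s=(x_j:j\in s)$. The sectional variation norm of a càdlàg function $f$ on $[0,1]^d$ is
\[
\|f\|_v=|f(0)|+\sum_{\emptyset\ne s\subseteq[d]}\int|f(dx_s,0_{-s})| .
\]
Inequalities between vectors, strict or not, are meant in every coordinate. The functions of finite norm are exactly those of the form
\begin{equation}\label{eq:mixture}
f(x)=\int\phi_z(x)\,\mu_f(dz),\qquad \phi_z(x)=\ind\{x\ge z\},
\end{equation}
where $\mu_f$ is a finite signed measure on $[0,1]^d$, and $\|f\|_v$ is the total variation of $\mu_f$ \citep{GvdLW,AD}. In particular $\|f\|_\infty\le\|f\|_v$. Let $\F_{d,M}=\{f:\|f\|_v\le M\}$. Given a sieve $\Theta_n\subseteq\Theta\cap\F_{d,a_n}$, we study
\[
\hat\theta_n\in\arg\min_{\theta\in\Theta_n}P_nL(\theta).
\]
As usual, we assume that the minimizers exist and that suprema of empirical processes are measurable.

\paragraph{Rate of convergence results.}
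Set
\[
r_{n,k}=n^{-1/3}(\log n)^{\gamma_k/3},\qquad\text{where }\gamma_1=0\text{ and }\gamma_k=k-\tfrac12\text{ for }k\ge2 .
\]
Our main result, theorem \ref{thm:main}, gives the rate $O_P(a_nr_{n,k})$ whenever $X$ lies in a subanalytic set of dimension $k$. For covariates on an algebraic surface in $[0,1]^{100}$, the exponent of the logarithm is thus $1/2$, whereas $2(d-1)/3=66$. The set may have singularities and components of several dimensions, and the distribution on it is arbitrary. Taking $k=d$ covers every design. Theorem \ref{thm:lower} is a matching lower bound, and theorem \ref{thm:smooth} shows that ``subanalytic'' cannot be replaced by ``$C^\infty$''.

\paragraph{Tractable representation of the estimator.}
The estimator is the usual one. For least squares over a full ball, it is the solution of a finite-dimensional LASSO problem in the functions $\phi_z$ \citep{FGS}. The low-dimensional set enters only the analysis.

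\paragraph{Related work and contributions.}
Theorem 1 of \cite{BvdL} gives the rate $a_nn^{-1/3}(\log n)^{2(d-1)/3}$ for unimodal Lipschitz losses. Its proof uses a bracketing bound that requires a bounded design density, which excludes designs of lower dimension. The same exponent appears in recent work on random designs \citep{GM}. \cite{KG} replace $d$ in it by a bound on the order of interactions, which they impose on both the target and the estimator. \cite{FGS} obtain the exponent $(2d-1)/6$ for Gaussian regression on a fixed lattice, from the entropy bound of \cite{BGL}. For $k=d$, our theorem extends that exponent to all random designs and to Lipschitz losses. Our main contribution is the case $k<d$, with no restriction on the interactions.

Adaptation to intrinsic dimension is well known for isotropic smoothness classes \citep{BL,Kp,NI}. There, metric information on the support is enough. Here it is not, by theorem \ref{thm:smooth}, and what matters is how the coordinates order the points of the support. For affine subspaces, the reduction that we need is known: a polytope is a signed sum of corners \citep{NW}, a fact used in discrepancy theory by \cite{Mat} and \cite{Nik}. For curved sets, the closest work we know is the decomposition into monotone cells of \cite{BGV}, which treats dimension at most two. We prove a weaker decomposition that holds in every dimension. Our lower bounds rely on the solution of the small ball problem for the Brownian sheet, due to \cite{Tal} in the plane and to \cite{BNU} in general; see also \cite{Wen}.

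\section{Representation and entropy on a set of low dimension}

The following property is all that we will use about the support of the design.

\begin{definition}[Thin set]
Let $1\le k\le d$. A set $T\subseteq\R^d$ is $k$-thin if, for every $s\subseteq[d]$ with $|s|=k+1$, there is $\sigma\in\{-1,1\}^s$ such that no two points $x,y\in T$ satisfy $\sigma_j(y_j-x_j)>0$ for all $j\in s$.
\end{definition}

Every set is $d$-thin. An affine subspace of dimension $k$ is $k$-thin: its projection on $k+1$ coordinates lies in a hyperplane, and we take for $\sigma$ the signs of a normal vector, with any sign at the zero entries. Subsets and closures of $k$-thin sets are $k$-thin. So are their images under maps $x\mapsto(g_1(x_1),\dots,g_d(x_d))$ with non-decreasing $g_j$.

By a subanalytic set we always mean a globally subanalytic set, that is, a set definable in the real field with restricted analytic functions, denoted $\R_{\rm an}$. Examples are semialgebraic sets, compact real-analytic submanifolds, and images of $[0,1]^k$ under neural networks with ReLU or analytic activations. The latter have dimension at most $k$.

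\begin{proposition}\label{prop:geometry}
Every subanalytic subset of $\R^d$ of dimension at most $k$ is a finite union of $k$-thin sets.
\end{proposition}

On a $k$-thin set, interactions of order larger than $k$ can be eliminated at a bounded cost in variation norm.

\begin{proposition}\label{prop:representation}
Let $T\subseteq[0,1]^d$ be $k$-thin and let $f\in\F_{d,M}$. There are càdlàg functions $f_s$ on $[0,1]^k$ such that
\[
f(x)=\sum_{|s|=k}f_s(x_s)\quad\text{for all }x\in T,\qquad\sum_{|s|=k}\|f_s\|_v\le\Lambda M,
\]
where $\Lambda=2^{(k+1)(d-k)}$. If $T$ lies in an affine subspace of dimension $k$, one can also take $\Lambda=(3d)^k$.
\end{proposition}

Let $N(\epsilon,\mathcal G,Q)$ denote the least number of balls of radius $\epsilon$ in $L_2(Q)$ that cover $\mathcal G$, and let
\[
H_k(\epsilon)=\epsilon^{-1}\big(\log(e/\epsilon)\big)^{\gamma_k}.
\]
Throughout, $C_k$ and $C_d$ denote constants that depend only on their index and may change from line to line. The symbol $\lesssim$ hides a constant that depends only on $k$.

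\begin{proposition}\label{prop:entropy}
Let $S\subseteq[0,1]^d$ be covered by $q$ sets that are $k$-thin. For every probability measure $Q$ concentrated on $S$ and every $0<\epsilon\le1$,
\[
\log N(\epsilon,\F_{d,1},Q)\le A\,H_k(\epsilon),
\]
where $A=C_d\,q\ge1$. If the $q$ sets are affine subspaces of dimension $k$, one can take $A=C_k\,q\,d^{3k+1}\ge1$.
\end{proposition}

\section{Rate of convergence under Lipschitz losses}

Let $\theta_n$ minimize $P_0L(\theta)$ over $\Theta_n$, with $\theta_n=\theta_0$ when $\theta_0\in\Theta_n$.

\begin{definition}[Loss-based dissimilarity]
For $\theta\in\Theta_n$, let $d_n(\theta,\theta_n)=\big(P_0L(\theta)-P_0L(\theta_n)\big)^{1/2}$.
\end{definition}

Our first three assumptions involve positive numbers $M_n$, $K_n$ and $B_n$. The assumptions of \cite{BvdL} imply them with $M_n=K_n=B_n=a_n$. We do not require unimodality of the loss, nor any bound on the growth of these numbers.

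\begin{assumption}[Variation norm of the sieve]\label{as:sieve}
$\Theta_n\subseteq\F_{d,M_n}$.
\end{assumption}

\begin{assumption}[Lipschitz loss]\label{as:lip}
$|L(\theta)(x,y)-L(\theta')(x,y)|\le K_n|\theta(x)-\theta'(x)|$ for all $\theta,\theta'\in\Theta_n$ and all $(x,y)$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$\|L(\theta)-L(\theta_n)\|_{P_0,2}\le B_nd_n(\theta,\theta_n)$ for all $\theta\in\Theta_n$.
\end{assumption}

\begin{assumption}[Intrinsic dimension]\label{as:dim}
$X$ lies almost surely in a union of $q$ sets that are $k$-thin.
\end{assumption}

The last assumption always holds with $k=d$ and $q=1$. By proposition \ref{prop:geometry}, it holds for some finite $q$ if $X$ lies in a subanalytic set of dimension $k$. It survives monotone transformations of the individual covariates. For instance, it holds with $q=1$ if $X$ has arbitrary marginals and a Gaussian copula of rank $k$.

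\begin{theorem}\label{thm:main}
Suppose that assumptions \ref{as:sieve}--\ref{as:dim} hold. Let $A$ be as in proposition \ref{prop:entropy}, and set
\[
\rho_n=\Big(\frac{A(\log(en))^{\gamma_k}}{n}\Big)^{1/3},\qquad b_n=(M_nK_nB_n)^{1/3}+(M_nK_n)^{1/2}.
\]
Then, for all $n\ge1$ and $t\ge1$,
\[
\Pr\big(d_n(\hat\theta_n,\theta_n)>t\,b_n\rho_n\big)\le C_k\,t^{-3/2}.
\]
In particular, suppose that $X$ lies in a fixed subanalytic set of dimension $k\geq1$, that $M_n=K_n=B_n=a_n$, and that $\theta_0\in\Theta_n$ for large $n$. Then
\[
d_n(\hat\theta_n,\theta_0)=
\begin{cases}
O_P\big(a_nn^{-1/3}\big)&\text{if }k=1,\\
O_P\big(a_nn^{-1/3}(\log n)^{(2k-1)/6}\big)&\text{if }k\ge2.
\end{cases}
\]
\end{theorem}

The first bound is non-asymptotic, so $d$ may depend on $n$. If $X$ lies in $q$ affine subspaces of dimension $k$, it gives the rate $b_nq^{1/3}d^{k+1/3}r_{n,k}$. For bounded $b_n$, $q$ and $k$, this is $n^{-1/3+o(1)}$ as long as $d=n^{o(1)}$. For a general subanalytic set, our proof shows that $q$ is finite but gives no explicit bound on it.

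\section{Applications of theorem \ref{thm:main}}

In this section $\Theta_n=\F_{d,\tilde a_n}$ contains $\theta_0$ for large $n$, the numbers $d,k,q$ are fixed, and $L(\theta)(x,y)=\tilde L(\theta(x),y)$. Suppose that on $[-\tilde a_n,\tilde a_n]$ the function $\tilde L(\cdot,y)$ is $K_n$-Lipschitz and has second derivative at least $2\beta_n>0$. Since $\Theta_n$ is convex, a Taylor expansion and the first-order condition at $\theta_n$ give $d_n^2(\theta,\theta_n)\ge\beta_n\|\theta-\theta_n\|_{P_0,2}^2$. So assumption \ref{as:smooth} holds with $B_n=K_n\beta_n^{-1/2}$, as in \cite{BvdL}.

\subsection{Least-squares regression with bounded dependent variable}\label{sec:ls}

Let $|Y|\le\tilde a_n$, $\theta_0(x)=E[Y\mid X=x]$ and $\tilde L(u,y)=(y-u)^2$. Then $\beta_n=1$ and $K_n=B_n=4\tilde a_n$.

\begin{corollary}\label{cor:ls}
Under assumption \ref{as:dim}, $\|\hat\theta_n-\theta_0\|_{P_0,2}=O_P(\tilde a_nr_{n,k})$.
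\end{corollary}

Rounding handles covariates that are only close to a set of low dimension. Suppose that $X$, whose law may depend on $n$, is within distance $h_n$ in supremum norm of a fixed $k$-dimensional subanalytic set $S$, and that its univariate marginals have densities bounded by a constant $c$. Let $[x]=h_n\lfloor x/h_n\rfloor$. Then $[X]$ lies in $[S]+\{-h_n,0,h_n\}^d$, so it satisfies assumption \ref{as:dim} with $3^dq$ in place of $q$. By \eqref{eq:mixture} and Minkowski's inequality, $\|\theta_0([\cdot])-\theta_0\|_{P_0,2}\le\|\theta_0\|_v(cdh_n)^{1/2}$. The estimator fitted to the rounded data therefore satisfies
\[
\|\hat\theta_n([\cdot])-\theta_0\|_{P_0,2}=O_P\big(\tilde a_nr_{n,k}+h_n^{1/2}\big).
\]

\subsection{Logistic regression}

Let $Y\in\{0,1\}$, let $\theta_0$ be the conditional log-odds, and let $\tilde L(u,y)=\log(1+e^u)-yu$. We can take $K_n=1$ and $\beta_n=e^{-\tilde a_n}/8$.

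\begin{corollary}
Under assumption \ref{as:dim}, $d_n(\hat\theta_n,\theta_0)=O_P\big(\tilde a_n^{1/3}e^{\tilde a_n/6}r_{n,k}\big)$.
\end{corollary}

The corresponding factor in \cite{BvdL} is of order $e^{\tilde a_n/2}$.

\section{Least-squares regression with heavy-tailed errors}

Let $Y=\theta_0(X)+\xi$, where $\xi$ is centered and independent of $X$, and suppose that
\[
\kappa=\int_0^\infty\Pr(|\xi|>t)^{1/3}dt<\infty .
\]
This holds if $\xi$ has a moment of some order larger than three, and in particular for the sub-exponential errors of theorem 2 of \cite{BvdL}.

\begin{theorem}\label{thm:heavy}
Suppose that assumption \ref{as:dim} holds and that $\|\theta_0\|_v\le a_n$. The least-squares estimator over $\F_{d,a_n}$ satisfies, for all $t\ge1$,
\[
\Pr\big(\|\hat\theta_n-\theta_0\|_{P_0,2}>t(a_n+\kappa)\rho_n\big)\le C_k\,t^{-3/2}.
\]
\end{theorem}

\section{Optimality of the rate and of the assumption on the design}

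For a design $Q$ and $a>0$, let $\mathcal M(Q,a)$ be the set of laws under which $X\sim Q$, $Y\in\{-a,a\}$, and $E[Y\mid X]=\theta_0(X)$ for some $\theta_0\in\F_{d,a/2}$. For least squares over $\F_{d,a}$, assumptions \ref{as:sieve}--\ref{as:smooth} hold in this model with all three constants equal to $4a$, and $d_n$ is the $L_2(Q)$ distance. We call $(\epsilon_n)$ a \emph{lower rate} for $Q$ if, for all large $n$ and all $a>0$,
\[
\inf_{\tilde\theta_n}\ \sup_{P_0\in\mathcal M(Q,a)}\Pr\big(\|\tilde\theta_n-\theta_0\|_{Q,2}\ge a\epsilon_n\big)\ge\tfrac12 .
\]
The infimum is over all estimators, including those that depend on $Q$.

\begin{theorem}\label{thm:lower}
Let $Q$ satisfy assumption \ref{as:dim}. Suppose that, for some $s$ with $|s|=k$, the law of $X_s$ is not singular with respect to Lebesgue measure. Then $c\,r_{n,k}$ is a lower rate for $Q$, for some $c=c(Q)>0$.
\end{theorem}

Up to a set of surface measure zero, a $k$-dimensional subanalytic set is a countable union of $C^1$ graphs over $k$ of the coordinates. Theorem \ref{thm:lower} therefore applies to every design with a density on such a set. For all these designs, the rate $a_nr_{n,k}$ of theorem \ref{thm:main} is optimal in both $n$ and $a_n$.

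\begin{theorem}\label{thm:smooth}
Let $d\ge2$ and let $(\eta_n)$ be any positive sequence that tends to zero. There is a $C^\infty$ map $g:[0,1]\to[0,1]^{d-1}$ such that $\eta_nr_{n,d}$ is a lower rate for the law of $(U,g(U))$, where $U$ is uniform on $[0,1]$.
\end{theorem}

Thus the logarithm disappears on every compact analytic curve, while the exponent $(2d-1)/6$ cannot be lowered on some $C^\infty$ curves.

\appendix

\section{Proof of the decomposition into thin sets (proposition \ref{prop:geometry})}

\subsection{Overview and preliminary lemmas}

A chain is a finite sequence of points $x^1<x^2<\cdots$. An increasing arc is a $C^1$ map from an open interval to $\R^d$ all of whose coordinates have positive derivative. Tangent spaces make it easy to cut a set of positive codimension into pieces that, after reflections of the axes, contain no increasing arc. The difficulty is to turn this local property into a bound on the length of chains.

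\begin{lemma}\label{lem:chain}
If a subanalytic set $Z\subseteq\R^d$ contains arbitrarily long chains, then it contains an increasing arc.
\end{lemma}

The structure $\R_{\rm an}$ and its expansion $\R_{\rm an,exp}$ by the exponential function are o-minimal \citep{vdDM}. We use three standard properties of such structures \citep[chapters 3, 4, 6 and 7]{vdD98}.
\begin{itemize}
\item[(O1)] Projections do not increase dimension. A definable set of dimension at most $k$ is a finite union of definable $C^1$ submanifolds of dimension at most $k$, whose tangent bundles are definable.
\item[(O2)] Every definable family of non-empty sets has a definable choice function.
\item[(O3)] For every definable family of maps $h_w:[0,1]\to\R^d$ there is an integer $\nu$ with the following property. For each $w$, the interval $[0,1]$ is, up to finitely many points, a union of at most $\nu$ open intervals, on each of which $h_w$ is $C^1$ and every coordinate of $h_w'$ has a constant sign in $\{-,0,+\}$.
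\end{itemize}

We also use the fact that subanalytic sets look polyhedral on a logarithmic scale, an idea familiar from real tropical geometry \citep{Ale}. Let ${}^*\R$ be the ultrapower of $\R$ along a non-principal ultrafilter on $\mathbb N$. It is an elementary extension of $\R_{\rm an}$, and the logarithm extends to it. Let $\mathcal V\subset{}^*\R$ be the convex hull of $\R$. Up to sign, the logarithm identifies the value group of the valuation ring $\mathcal V$ with the ordered $\mathbb Q$-vector space $\Gamma={}^*\R/\mathcal V$.

\begin{lemma}[Theorem B in \cite{vdD97}, for $\R_{\rm an}$]\label{lem:vdD}
Let $E\subseteq({}^*\R_{>0})^d$ be definable with parameters in the language of $\R_{\rm an}$. Then the image of $\log E$ in $\Gamma^d$ is definable with parameters in the ordered $\mathbb Q$-vector space $\Gamma$. That is, it is a finite union of finite intersections of sets $\{\ell(u)=c\}$ and $\{\ell(u)>c\}$, where $\ell$ is a linear form with rational coefficients and $c\in\Gamma$.
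\end{lemma}

The cited theorem applies because $\R_{\rm an}$ is polynomially bounded with field of exponents $\mathbb Q$, and $\mathcal V$ is the convex hull of an elementary substructure. Pulled back to $({}^*\R)^d$, each of the conditions in the lemma says that $\ell(u)$ lies in an order-convex subset of ${}^*\R$. Hence
\begin{equation}\label{eq:convex}
\log E+\mathcal V^d\ \text{ is a finite union of sets that are convex over }{}^*\R .
\end{equation}

\subsection{Proof of lemma \ref{lem:chain}}

For $a<x<b$ in $\R^d$, define
\[
\psi_{a,b}(x)=\Big(\log\frac{x_j-a_j}{b_j-x_j}\Big)_{j\in[d]},\qquad U_{a,b}=\{\psi_{a,b}(x):x\in Z,\ a<x<b\}.
\]
The $j$th coordinate of $\psi_{a,b}(x)$ is a strictly increasing function of $x_j$. Distances below are in supremum norm. We say that $u,u'\in U_{a,b}$ are $m$-linked if every point of the segment $[u,u']$ is at distance less than $m$ from $U_{a,b}$.

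\paragraph{Step 1: Finding linked pairs.}
We claim that there is an integer $m\ge2$ such that, for all $a<b$, among any $m$ points of $U_{a,b}$ two are $m$-linked.

Suppose not. Then for each $m\geq2$ there are $a^{(m)}<b^{(m)}$, points $u_m^1,\dots,u_m^m$ of $U_{a^{(m)},b^{(m)}}$, and numbers $\tau_m^{il}\in[0,1]$ for $i<l\le m$, such that $(1-\tau_m^{il})u_m^i+\tau_m^{il}u_m^l$ is at distance at least $m$ from $U_{a^{(m)},b^{(m)}}$. These sequences in $m$ define elements $a$, $b$, $u^i$ and $\tau^{il}$ in the ultrapower, for all positive integers $i<l$. The set
\[
E=\Big\{\Big(\frac{x_j-a_j}{b_j-x_j}\Big)_{j\in[d]}:x\in{}^*Z,\ a<x<b\Big\}
\]
is definable as in lemma \ref{lem:vdD}. By \L o\'s's theorem, every $u^i$ lies in $\log E$, and none of the points $(1-\tau^{il})u^i+\tau^{il}u^l$ lies in $\log E+\mathcal V^d$. But there are infinitely many indices $i$, so two of the $u^i$ belong to the same convex set in \eqref{eq:convex}. This is a contradiction.

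\paragraph{Step 2: From a linked pair to an increasing arc.}
Fix such an $m$. The set of $w=(a,b,u,u')$ such that $u,u'\in U_{a,b}$ are $m$-linked is definable in $\R_{\rm an,exp}$. By (O2), there is a definable family of maps $h_w:[0,1]\to Z$, with $a<h_w<b$, such that
\begin{equation}\label{eq:shadow}
\big\|\psi_{a,b}(h_w(\tau))-(1-\tau)u-\tau u'\big\|_\infty<m\qquad\text{for all }\tau\in[0,1].
\end{equation}
Let $\nu$ be given by (O3). Neither $m$ nor $\nu$ depends on $w$. Suppose that some $w$ in the family satisfies
\begin{equation}\label{eq:gap}
u_j'-u_j\ge4m\nu\qquad\text{for all }j\in[d].
\end{equation}
One of the intervals in (O3) has length at least $1/\nu$, so it contains points $\tau<\tau'$ with $\tau'-\tau\ge1/(2\nu)$. By \eqref{eq:shadow} and \eqref{eq:gap}, $\psi_{a,b}(h_w(\tau'))>\psi_{a,b}(h_w(\tau))$, and therefore $h_w(\tau')>h_w(\tau)$. The coordinates of $h_w'$ have constant signs on this interval, so they are all positive there. This gives an increasing arc in $Z$.

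\paragraph{Step 3: Finding a linked pair that satisfies \eqref{eq:gap}.}
We use a standard Ramsey argument for real sequences; see \cite{BM}. Color each triple $x<y<z$ of a chain by the set $\{j:z_j-y_j\ge y_j-x_j\}$. By Ramsey's theorem, for every $p$ there is a chain $x^0<\dots<x^{p+1}$ in $Z$ all of whose triples have the same color $J$. Set $a=x^0$ and $b=x^{p+1}$, and let $1\le i<p$.
\begin{itemize}
\item If $j\in J$, the triple $(a,x^i,x^{i+1})$ gives $x_j^{i+1}-a_j\ge2(x_j^i-a_j)$.
\item If $j\notin J$, the triple $(x^i,x^{i+1},b)$ gives $b_j-x_j^i>2(b_j-x_j^{i+1})$.
\end{itemize}
So every coordinate of $\psi_{a,b}(x^{i+1})-\psi_{a,b}(x^i)$ is at least $\log2$. Take $p=6m^2\nu$, and keep the $m$ points $\psi_{a,b}(x^i)$ whose index $i\in[p]$ is a multiple of $6m\nu$. Since $6\log2>4$, any two of them, taken in increasing order, satisfy \eqref{eq:gap}. By step 1, two of them are $m$-linked. \qed

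\subsection{Proof of proposition \ref{prop:geometry}}

Let $S$ be the set. We may assume that $k<d$. Fix $s$ with $|s|=k+1$. By (O1), $\{x_s:x\in S\}$ is a finite union of subanalytic $C^1$ submanifolds $W$ of $\R^{k+1}$ of dimension at most $k$. For $\sigma\in\{-1,1\}^s$, let $W_\sigma$ be the set of points of $W$ at which no tangent vector $v$ satisfies $\sigma_jv_j>0$ for all $j\in s$. These sets are subanalytic. They cover $W$, because at each point we can take for $\sigma$ the signs of a non-zero normal vector.

Multiply the $j$th coordinate by $\sigma_j$, for each $j\in s$. Then $W_\sigma$ contains no increasing arc, so its chains have bounded length by lemma \ref{lem:chain}. As in Mirsky's theorem, group the points of $W_\sigma$ by the length of the longest chain in $W_\sigma$ that ends at them. There are finitely many groups, and no group contains two points $x<y$.

Taking preimages, we have covered $S$ by finitely many sets that satisfy the condition in the definition of thinness for this $s$. The intersections of one such set for each $s$ are $k$-thin and cover $S$. \qed

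\section{Proofs of the representation and of the entropy bound}

By taking closures and intersecting with the cube, we may assume from now on that thin sets are compact.

\subsection{Proof of proposition \ref{prop:representation}}

Let $\phi_{z,s}(x)=\ind\{x_s\ge z_s\}$, with $\phi_{z,\emptyset}=1$. We first show that for every $z$ there are integers $c_s$ such that
\begin{equation}\label{eq:reduction}
\phi_z=\sum_{|s|\le k}c_s\phi_{z,s}\quad\text{on }T,\qquad\sum_s|c_s|\le\Lambda .
\end{equation}

\paragraph{Step 1: Thin sets.}
We use the degree reduction from the polynomial proof of the Sauer--Shelah lemma \citep{Smo}. Write $t_j=\ind\{x_j\ge z_j\}$. Let $|s|=k+1$, and let $\sigma$ be the corresponding sign vector. Consider the two functions
\[
\prod_{j\in s:\,\sigma_j=1}t_j\prod_{j\in s:\,\sigma_j=-1}(1-t_j)\qquad\text{and}\qquad\prod_{j\in s:\,\sigma_j=1}(1-t_j)\prod_{j\in s:\,\sigma_j=-1}t_j .
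\]
If the first equals one at $y$ and the second equals one at $x$, then $\sigma_j(y_j-x_j)>0$ for all $j\in s$. So one of the two vanishes on $T$. Expanding it expresses $\prod_{j\in s}t_j$ on $T$ as a sum of at most $2^{k+1}$ signed products over proper subsets of $s$. Hence any product of more than $k$ distinct $t_j$ equals, on $T$, a sum of at most $2^{k+1}$ signed products of lower degree. Starting from $\phi_z=t_1\cdots t_d$, at most $d-k$ rounds of substitution give \eqref{eq:reduction} with $\Lambda=2^{(k+1)(d-k)}$.

\paragraph{Step 2: Affine subspaces.}
We may assume that $T$ is the intersection of the subspace with the cube. Suppose first that $z\in\R^d$ is generic, meaning that no point of $T$ agrees with $z$ in $k+1$ coordinates. The polytopes $F_s=\{y\in T:y\ge z,\ y_s=z_s\}$ are then empty for $|s|>k$. We use the inclusion-exclusion identity \citep{NW}
\begin{equation}\label{eq:tube}
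\phi_z(x)=\sum_{s:\,F_s\ne\emptyset}(-1)^{|s|}\prod_{j\in s}\ind\{x_j<z_j\},\qquad x\in T .
\end{equation}
Here is a short proof. Let $J=\{j:x_j<z_j\}$. The identity is clear if $F_\emptyset$ or $J$ is empty. Otherwise its left side is zero, and its right side is $1-\chi(F)$, where $F=\bigcup_{j\in J}F_{\{j\}}$ and $\chi$ is the Euler characteristic. The map
\[
y\mapsto x+\Big(\max_{j\in J}\frac{z_j-x_j}{y_j-x_j}\Big)(y-x)
\]
is a continuous retraction of the convex set $F_\emptyset$ onto $F$. So $F$ is contractible and $\chi(F)=1$.

Expanding \eqref{eq:tube} gives \eqref{eq:reduction}, since $\sum_{i\le k}\binom di2^i\le(3d)^k$. An arbitrary $z$ is the limit of generic points $z^l<z$, and $\phi_{z^l,s}\to\phi_{z,s}$ pointwise for every $s$. Along a subsequence the coefficients are constant, so \eqref{eq:reduction} passes to the limit.

\paragraph{Step 3: Integration.}
There are finitely many possible coefficient vectors. For each of them, the set of $(x,z)\in T\times[0,1]^d$ at which the identity in \eqref{eq:reduction} fails is $\sigma$-compact, so its projection on $z$ is Borel. Choosing the first valid vector therefore defines Borel functions $c_s(z)$. By \eqref{eq:mixture},
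\[
f(x)=\sum_{|s|\le k}\int\phi_{z,s}(x)\,c_s(z)\,\mu_f(dz),\qquad x\in T .
\]
The term indexed by $s$ is a function of $x_s$ with norm at most $\int|c_s|\,d|\mu_f|$. These norms sum to at most $\Lambda M$. It remains to assign each $s$ to a superset of size $k$ and to group the terms. \qed

\subsection{Proof of proposition \ref{prop:entropy}}

We need a bound in dimension $k$ that is uniform over the measure. For Lebesgue measure it is due to \cite{BGL}. The dyadic decomposition in the proof is the standard one from orthogonal range searching and the discrepancy of boxes \citep{Mat,Nik}.

\begin{lemma}\label{lem:uniform}
For every probability measure $Q$ on $[0,1]^k$ and every $0<\epsilon\le1$, $\log N(\epsilon,\F_{k,1},Q)\lesssim H_k(\epsilon)$.
\end{lemma}

\begin{proof}
Monotone functions with values in $[0,1]$ have entropy at most $C/\epsilon$, uniformly in $Q$ \citep[theorem 2.7.5]{vdVW96}. This settles $k=1$, so let $k\ge2$.

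Call a set $\epsilon$-separated if its pairwise distances exceed $\epsilon$, and let $D(\epsilon)$ be the largest size of an $\epsilon$-separated subset of $\F_{k,1}$. It suffices to bound $D(\epsilon)$. By the law of large numbers, a finite separated set stays separated under the empirical measure of a large sample. So we may assume that $Q$ is uniform on a list of $2^p$ points, with $p$ as large as we wish. We identify functions with vectors in $\R^{2^p}$, equipped with the normalized Euclidean norm.

\paragraph{Step 1: An approximating subspace.}
Let $1\le m\le p$, $h=2^{p-m}$ and $R=(m+1)^{k-1}$. For each $j\le k$, order the list by decreasing $j$th coordinate, breaking ties arbitrarily. The support of $\phi_z$ is then an intersection of $k$ initial segments, one for each order.

For $j<k$ and $0\le l\le m$, cut the $j$th order into $2^l$ consecutive blocks of equal size, said to be of level $l$. For each of the $R$ choices of levels in the first $k-1$ orders, the intersections of blocks partition the list into cells. Cut each cell, along the $k$th order, into consecutive runs of $h$ points, leaving fewer than $h$ points at the end. Let $V$ be the span of the indicators of all runs. Then $\dim V\le R2^m$.

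Given $z$, shorten the first $k-1$ segments so that their lengths are multiples of $h$. This removes at most $(k-1)h$ points. Each shortened segment is a disjoint union of blocks of distinct levels, so their intersection is a disjoint union of at most $R$ cells. The last segment meets each cell in a union of runs and fewer than $h$ other points. Thus $\phi_z$ differs from a sum of indicators of disjoint runs on at most $kRh$ points. If $\Pi$ is the orthogonal projection on $V^\perp$, we get
\[
\sup_z\|\Pi\phi_z\|\le\delta_m:=(kR2^{-m})^{1/2}.
\]

\paragraph{Step 2: Bounding the local Gaussian width.}
Let $G$ be the isonormal Gaussian process on our Euclidean space. Rounding the lengths of all $k$ segments shows that $\{\phi_z\}$, and hence $\{\Pi\phi_z\}$, is covered by $C_ku^{-2k}$ balls of radius $u\le1$. Since $\delta_m\ge2^{-m/2}$, Dudley's inequality gives $E\sup_z|G(\Pi\phi_z)|\lesssim\delta_m\sqrt m$.

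For $0<\epsilon\le2$, let $\mathcal K_\epsilon=\{f\in\F_{k,2}:\|f\|\le\epsilon\}$. Splitting $f$ along $V$ and $V^\perp$ and using \eqref{eq:mixture},
\[
E\sup_{f\in\mathcal K_\epsilon}G(f)\le\epsilon\sqrt{\dim V}+2E\sup_z|G(\Pi\phi_z)|\lesssim\sqrt R\,\big(\epsilon2^{m/2}+\sqrt m\,2^{-m/2}\big).
\]
Let $\ell=\log(e/\epsilon)$, and take the least $m\ge1$ with $2^m\ge\sqrt\ell/\epsilon$. Then $m\lesssim\ell$, and the last bound is $\lesssim(\epsilon\,\ell^{k-1/2})^{1/2}$.

\paragraph{Step 3: Counting.}
By Sudakov's inequality, an $\epsilon/2$-separated subset of $\mathcal K_\epsilon$ has log-cardinality $\lesssim H_k(\epsilon)$. A maximal $\epsilon$-separated subset of $\F_{k,1}$ is an $\epsilon$-net, and the part of $\F_{k,1}$ in each of its balls lies in a translate of $\mathcal K_\epsilon$. Hence
\[
\log D(\epsilon/2)\le\log D(\epsilon)+C_kH_k(\epsilon).
\]
Since $D(2)=1$ and $H_k(\epsilon/2)\ge2H_k(\epsilon)$, summing over dyadic scales proves the lemma.
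\end{proof}

\begin{proof}[Proof of proposition \ref{prop:entropy}]
Partition the union of the thin sets into $q$ Borel pieces, each contained in one of them. Consider a piece of positive mass, and the conditional law of $Q$ on it. By proposition \ref{prop:representation}, each $f\in\F_{d,1}$ is on this piece a sum of $\binom dk$ functions from $\F_{k,\Lambda}$. Approximate each of them within $\epsilon/\binom dk$, using lemma \ref{lem:uniform} for the corresponding marginal. Gluing the approximations on the different pieces gives an $\epsilon$-cover in $L_2(Q)$. With $u=\binom dk\Lambda$, we obtain
\[
\log N(\epsilon,\F_{d,1},Q)\lesssim q\binom dkH_k(\epsilon/u)\le q\binom dku\,(\log(eu))^{\gamma_k}H_k(\epsilon).
\]
The two values of $\Lambda$ give the two values of $A$.
\end{proof}

\section{Proofs of theorems \ref{thm:main} and \ref{thm:heavy}}

\subsection{Overview and preliminary lemmas}

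Like \cite{BvdL}, we bound a modulus of continuity and then apply peeling. We use uniform entropy in place of bracketing. We restrict $X$ to the union of the thin sets, so that proposition \ref{prop:entropy} applies to every measure on the sample space.

\begin{lemma}[Theorem 2.1 in \cite{vdVW11}, with envelope $1$]\label{lem:maximal}
Let $0<\delta<1$, and suppose that $|g|\le1$ and $Pg^2<\delta^2$ for all $g\in\mathcal G$. Let $J=\sup_Q\int_0^\delta(1+\log N(\epsilon,\mathcal G,Q))^{1/2}d\epsilon$, where $Q$ ranges over finitely supported probability measures. Then
\[
E\sup_{g\in\mathcal G}|(P_n-P)g|\lesssim\frac J{\sqrt n}\Big(1+\frac J{\delta^2\sqrt n}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:modulus}
Suppose that $|g|\le1/2$ and $\|g\|_{P,2}\le u$ for all $g\in\mathcal G$, and that $\log N(\epsilon,\mathcal G,Q)\le AH_k(\epsilon)$ for all $\epsilon\le1$ and all finitely supported $Q$. Then
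\[
E\sup_{g\in\mathcal G}|(P_n-P)g|\lesssim\omega_n(u):=(u\rho_n^3)^{1/2}+\rho_n^2 .
\]
\end{lemma}

\begin{proof}
The claim is trivial if $\rho_n\ge3/4$. Otherwise apply lemma \ref{lem:maximal} with $\delta=\min(u+\rho_n,3/4)$. As $\delta\ge\rho_n\ge1/n$,
\[
J\lesssim\big(A\delta(\log(e/\delta))^{\gamma_k}\big)^{1/2}\le(n\delta\rho_n^3)^{1/2}.
\]
Therefore $J/(\delta^2\sqrt n)\lesssim(\rho_n/\delta)^{3/2}\le1$ and $J/\sqrt n\lesssim\omega_n(u)$.
\end{proof}

\subsection{Proof of theorem \ref{thm:main}}

\paragraph{Step 1: Bounding the modulus of continuity.}
Let
\[
\Delta(\delta)=\sup\big\{|(P_n-P_0)(L(\theta)-L(\theta_n))|:\theta\in\Theta_n,\ d_n(\theta,\theta_n)\le\delta\big\}.
\]
For $\theta$ in this supremum, let $g_\theta=(L(\theta)-L(\theta_n))/(4M_nK_n)$. By assumptions \ref{as:sieve}--\ref{as:smooth},
\[
|g_\theta|\le\frac12,\qquad\|g_\theta\|_{P_0,2}\le\frac{B_n\delta}{4M_nK_n},\qquad|g_\theta-g_{\theta'}|\le\frac{|\theta-\theta'|}{4M_n}.
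\]
By the last inequality, the covering numbers of $\{g_\theta\}$ are at most those of $\F_{d,1}$. Proposition \ref{prop:entropy} and lemma \ref{lem:modulus} bound $E\Delta(\delta)$ by a multiple of $(M_nK_nB_n\delta\rho_n^3)^{1/2}+M_nK_n\rho_n^2$. Hence
\begin{equation}\label{eq:modulus}
E\Delta(\delta)\lesssim\delta^{1/2}(b_n\rho_n)^{3/2}+(b_n\rho_n)^2 .
\end{equation}

\paragraph{Step 2: Peeling.}
Let $\delta_j=2^jtb_n\rho_n$. Since $P_nL(\hat\theta_n)\le P_nL(\theta_n)$, the event $\delta_j/2<d_n(\hat\theta_n,\theta_n)\le\delta_j$ implies $\Delta(\delta_j)\ge\delta_j^2/4$. By Markov's inequality and \eqref{eq:modulus},
\[
\Pr\big(d_n(\hat\theta_n,\theta_n)>tb_n\rho_n\big)\lesssim\sum_{j\ge1}(2^jt)^{-3/2}\lesssim t^{-3/2}.
\]
For the second claim, $b_n=2a_n$, and proposition \ref{prop:geometry} gives assumption \ref{as:dim} with a $q$ that does not depend on $n$. \qed

\subsection{Proof of theorem \ref{thm:heavy}}

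Here $\theta_n=\theta_0$, and $d_n$ is the $L_2(P_0)$ distance. Let $f=(\theta-\theta_0)/(4a_n)$, so that
\[
L(\theta)-L(\theta_0)=16a_n^2f^2-8a_n\xi f .
\]
The suprema below are over $\theta\in\F_{d,a_n}$ with $\|\theta-\theta_0\|_{P_0,2}\le\delta$. Lemma \ref{lem:modulus} applies with $u=\delta/(4a_n)$ to the class of the $f^2$. It also applies to the class of the $\varepsilon f(X)$, where $\varepsilon$ is an independent random sign. Since $\rho_j^3\le(n/j)\rho_n^3$ for $1\leq j\le n$,
\[
R_j:=E\sup_f\Big|\sum_{i\le j}\varepsilon_if(X_i)\Big|\lesssim j\,\omega_j(u)\le n(j/n)^{1/3}\omega_n(u).
\]
We now argue as in the multiplier inequality of \cite{HW}. Let $R_0=0$ and $N_t=\#\{i\le n:|\xi_i|>t\}$. We symmetrize, write $|\xi_i|=\int_0^\infty\ind\{|\xi_i|>t\}dt$, condition on the errors, and apply Jensen's inequality. This gives
\[
E\sup_f|P_n(\xi f)|\le\frac2n\int_0^\infty ER_{N_t}\,dt\lesssim\omega_n(u)\int_0^\infty E\big[(N_t/n)^{1/3}\big]dt\le\kappa\,\omega_n(u).
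\]
Thus $E\Delta(\delta)\lesssim a_n(a_n+\kappa)\omega_n(u)$, which implies \eqref{eq:modulus} with $b_n=a_n+\kappa$. The peeling step is unchanged. \qed

\section{Proofs of the lower bounds}

\subsection{Preliminary lemmas}

Let $\lambda$ denote Lebesgue measure on the unit cube.

\begin{lemma}\label{lem:lebesgue}
There is $c_k>0$ such that $\log N(\epsilon,\F_{k,1},\lambda)\ge c_kH_k(\epsilon)$ for all small $\epsilon$.
\end{lemma}

\begin{proof}
For $k=1$ this is classical, since $\F_{1,1}$ contains a ball of Lipschitz functions. For $k\ge2$ we use duality, as in \cite{BGL}. Define $I:L_2([0,1]^k)\to C([0,1]^k)$ by $(Ig)(z)=\int_{[0,z]}g\,d\lambda$. Let $e_j(I)$ be the infimum of the radii at which $2^{j-1}$ balls cover the image of the unit ball. Theorem 1.2 of \cite{BNU} states that $e_j(I)\asymp j^{-1}(\log j)^{k-1/2}$. By \cite{AMS}, there is a universal integer $C$ such that $e_{Cj}(I)\le Ce_j(I^*)$ for every compact operator $I$ defined on a Hilbert space. So $e_j(I^*)\gtrsim j^{-1}(\log j)^{k-1/2}$. Finally, $I^*$ maps a signed measure $\mu$ to $x\mapsto\mu([x,1])$. The image of the unit ball under $I^*$ is therefore $\F_{k,1}$, up to the reflection $x\mapsto1-x$.
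\end{proof}

The next lemma is the argument of \cite{YB}.

\begin{lemma}\label{lem:fano}
Let $Q$ satisfy assumption \ref{as:dim}. There is a constant $C^*=C^*(A,k)$ with the following property. If, for all large $n$, the class $\F_{d,1}$ has a $4\epsilon_n$-separated subset in $L_2(Q)$ of log-cardinality at least $C^*H_k(r_{n,k})$, then $(\epsilon_n)$ is a lower rate for $Q$.
\end{lemma}

\begin{proof}
For $|f|\le1$, let $P_f$ be the law with $X\sim Q$, $Y\in\{-a,a\}$ and $E[Y\mid X]=af(X)/2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(P_f,P_g)\le\|f-g\|_{Q,2}^2$.

Let $r=r_{n,k}$. By proposition \ref{prop:entropy}, $\F_{d,1}$ has an $r$-net of log-cardinality at most $AH_k(r)$, whose elements we truncate to $[-1,1]$. Let $\bar P$ be the uniform mixture of the $P_g^{\otimes n}$ over this net. For every $f\in\F_{d,1}$ and all large $n$,
\[
\mathrm{KL}(P_f^{\otimes n},\bar P)\le AH_k(r)+nr^2\lesssim AH_k(r).
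\]
This bounds the mutual information between the sample and a uniform element $f$ of the separated set. If $C^*$ is large enough, Fano's inequality shows that every procedure fails to identify $f$ with probability at least $1/2$. An estimate at distance less than $a\epsilon_n$ from $af/2$ would identify $f$.
\end{proof}

We will use twice that $H_k(cr)\ge H_k(r)/c$ for $0<c,r\le1$.

\subsection{Proof of theorem \ref{thm:lower}}

\paragraph{Step 1: Removing a small set preserves the entropy.}
Let $E\subseteq[0,1]^k$ be a Borel set with $\lambda(E^c)\le\eta^2\le1$. Lemma \ref{lem:uniform}, applied to the normalized restriction of $\lambda$ to $E^c$, gives for $\epsilon\le\eta$
\[
\log N(\epsilon,\F_{k,1},\lambda|_{E^c})\lesssim H_k(\epsilon/\eta)\le\eta H_k(\epsilon).
\]
Gluing $\epsilon$-covers on $E$ and on $E^c$ gives a $2\epsilon$-cover for $\lambda$. By lemma \ref{lem:lebesgue}, we can therefore fix $\eta>0$, depending only on $k$, such that for all small $\epsilon$
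\begin{equation}\label{eq:E}
\log N(\epsilon,\F_{k,1},\lambda|_E)\ge c_kH_k(2\epsilon)-C_k\eta H_k(\epsilon)\gtrsim H_k(\epsilon).
\end{equation}

\paragraph{Step 2: Transfer to the design.}
The law of $X_s$ dominates $\alpha\lambda|_{E_0}$, for some $\alpha>0$ and some Borel set $E_0$ of positive measure. By Lebesgue's density theorem, there is a cube $b+h[0,1]^k\subseteq[0,1]^k$ such that $E=\{u\in[0,1]^k:b+hu\in E_0\}$ satisfies $\lambda(E^c)\le\eta^2$. For $f\in\F_{k,1}$, define
\[
\tilde f(x)=\int\ind\{x_s\ge b+hz\}\,\mu_f(dz).
\]
Then $\tilde f\in\F_{d,1}$, and $\|\tilde f_1-\tilde f_2\|_{Q,2}^2\ge\alpha h^k\int_E(f_1-f_2)^2d\lambda$.

Take a maximal $cr_{n,k}$-separated subset of $\F_{k,1}$ in $L_2(\lambda|_E)$. By \eqref{eq:E}, if the constant $c$ is small enough, its log-cardinality is at least $C^*H_k(r_{n,k})$ for all large $n$. Its image is $c(\alpha h^k)^{1/2}r_{n,k}$-separated in $L_2(Q)$, and lemma \ref{lem:fano} applies. \qed

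\subsection{Proof of theorem \ref{thm:smooth}}

\paragraph{Step 1: A smooth curve that visits large grids.}
Choose positive integers $m_1<m_2<\cdots$ such that $\eta_n\le2^{-l-1}$ for all $n>m_l$. Fix $l\ge1$ and write $m=m_l$. Cut $I_l=[2^{-l},2^{-l+1})$ into $m^d$ equal subintervals, and label them from left to right by the elements $i$ of $[m]^d$ in lexicographic order. On the subinterval with label $i$, let
\[
g=\alpha_l\,(i_2,\dots,i_d)\,\varphi_i ,
\]
where $\varphi_i$ is a smooth function with values in $[0,1]$, compactly supported in the interior of the subinterval and equal to one on its middle half. Choose $0<\alpha_l\le1/m$ so small that all derivatives of $g$ of order at most $l$ are bounded by $2^{-l}$ on $I_l$. Set $g(0)=g(1)=0$. The function $g$ and all its derivatives tend to zero at the origin, so $g$ is $C^\infty$ on $[0,1]$. Let $Q$ be the law of $(U,g(U))$.

\paragraph{Step 2: Embedding the $d$-dimensional problem.}
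Still with $l$ fixed, associate to $z\in[0,1]^d$ a point $\tilde z\in[0,1]^d$ as follows. Let $\tilde z_1$ be the left end of the first subinterval whose label satisfies $i_1\ge mz_1$, and let $\tilde z_j=\alpha_lmz_j$ for $j\ge2$. For $f\in\F_{d,1}$, let $\tilde f=\int\phi_{\tilde z}\,\mu_f(dz)$, which belongs to $\F_{d,1}$. If $t$ is in the middle half of the subinterval with label $i$, then $(t,g(t))\ge\tilde z$ if and only if $i/m\ge z$. So $\tilde f(t,g(t))=f(i/m)$.

Let $f^{(m)}(x)=f(\lceil mx\rceil/m)$. This rounding changes each $\phi_z$ on a set of measure at most $d/m$, so $\|f^{(m)}-f\|_{\lambda,2}\le(d/m)^{1/2}$ by Minkowski's inequality. The middle halves have total length $2^{-l-1}$. Therefore
\begin{equation}\label{eq:embed}
\|\tilde f_1-\tilde f_2\|_{Q,2}\ge2^{-(l+1)/2}\|f_1^{(m)}-f_2^{(m)}\|_{\lambda,2}\ge2^{-(l+1)/2}\big(\|f_1-f_2\|_{\lambda,2}-2(d/m)^{1/2}\big).
\end{equation}

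\paragraph{Step 3: Conclusion.}
We apply lemma \ref{lem:fano} with $k=d$. By lemma \ref{lem:lebesgue}, for a small constant $c>0$ and all large $n$, the class $\F_{d,1}$ has a $cr_{n,d}$-separated subset in $L_2(\lambda)$ of log-cardinality at least $C^*H_d(r_{n,d})$. Let $l$ be such that $m_{l-1}<n\le m_l$. Then $l\to\infty$ as $n\to\infty$, and $(d/m_l)^{1/2}=o(r_{n,d})$. By \eqref{eq:embed}, for large $n$ the pairwise distances in the image of this subset exceed
\[
2^{-(l+1)/2}\,c\,r_{n,d}/2\ \ge\ 4\cdot2^{-l}r_{n,d}\ \ge\ 4\eta_nr_{n,d}.
\]
Hence $\eta_nr_{n,d}$ is a lower rate for $Q$. \qed

\end{document}
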